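# For which $\mathbb L_p$-losses can the best regular histogram be imitated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an $n$-sample from a density $f$ on $[0,1]$, we ask whether the number of bins of a regular histogram can be chosen from the data so that its risk $\mathbb E\|\cdot-f\|_p^p$ stays within a constant factor of the best one, up to a term of order $n^{-p/2}$. We show that this is possible, uniformly over the densities bounded by a given $B>1$, if and only if $p\le4$. For $p>4$ every estimator, histogram or not, loses a factor of order $n^{p/4-1}$ at some such density. An explicit selection rule attains these bounds with no logarithmic loss, even at $p=4$. More generally, we find the exact order of the best factor for cubic histograms on $[0,1]^d$ and densities in a ball of $\mathbb L_r$, where $r\ge p$ and $r>1$. The critical exponent is then $(2d+2)/(1+d/r)$. It has an arithmetic origin, and it disappears if only dyadic partitions are allowed to compete.

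*AMS subject classifications.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Regular histogram, oracle inequality, $\mathbb L_p$-loss, estimator selection, Nikolskii inequality.

## 1 Introduction

A rule for choosing the number of bins of a regular histogram is naturally judged against the *oracle*, which knows the density and takes the number of bins with the smallest risk. Birgé and Rozenholc (2002) made the ratio of these two risks their measure of quality, and wanted it to be bounded uniformly in the density. They tuned a rule for the Hellinger loss and also tested it under the $\mathbb L_1$, $\mathbb L_2$ and $\mathbb L_5$ losses. They advised keeping $p$ moderate when the density may be discontinuous, without giving a limit.

We show that there is a precise limit. For bounded densities, and once oracle risks below the parametric level $n^{-p/2}$ are raised to that level, the ratio can be kept bounded exactly when $p\le4$. In particular, no method achieves this for the $\mathbb L_5$-loss. The obstruction does not require complicated densities: the uniform distribution on $[0,\theta]$ exhibits it for most values of $\theta$.

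Neither side of this statement follows from the general theory of estimator selection. For arbitrary families of estimators, efficient selection breaks down as soon as $p>2$ (Goldenshluger, 2009). For kernel estimators it is possible for every finite $p$ (Goldenshluger and Lepski, 2011). Regular histograms lie strictly between these cases, because two distinct fractions with denominators at most $D$ can be about $D^{-2}$ apart, but no closer.

The rule that attains the bounds is simple. It builds the histograms on half of the sample, compares them in pairs on the other half with the penalty $\sqrt{D/n}$ (when $p\le4$), and applies the selected number of bins to the whole sample. The main ingredient of its analysis is an inequality showing that the difference between a given histogram and a competitor can be very concentrated for only a few values of the competitor's number of bins.

Section 2 states the main theorem in any dimension, for possibly unbounded densities. Section 3 describes the rule and its performances, and shows that the obstruction persists at fixed densities. Earlier work is discussed in Section 4. All proofs are in the Appendix.

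## 2 The problem and its solution

### 2.1 Histograms, losses and oracles

Let $X_1,\dots,X_n$ be independent with distribution $P$ and density $f$ on $[0,1]^d$. Let $\mathcal I_D$ be the partition into $D^d$ cubes of side $1/D$, and let $S_D$ be the space of functions which are constant on these cubes. The regular histogram and its expectation are

$$\hat f_D=\frac{D^d}{n}\sum_{I\in\mathcal I_D}N_I\mathbb 1_I,\qquad \bar f_D=D^d\sum_{I\in\mathcal I_D}P(I)\mathbb 1_I,\qquad\text{with } N_I=\sum_{i=1}^n\mathbb 1_I(X_i).$$

Throughout the paper we fix

$$1\le p<\infty,\qquad p\le r\le\infty,\qquad r>1,\qquad B>1,$$

and we denote by $\mathcal F$ the set of densities with $\|f\|_r\le B$. The case $r=\infty$ is that of bounded densities. For $p>1$, the case $r=p$ uses only the integrability needed for the loss to be finite.

The risk of an estimator $\tilde f$ is $R_n(f,\tilde f)=\mathbb E_f\|\tilde f-f\|_p^p$, and its ratio to the oracle is

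$$\rho_n(f,\tilde f)=\frac{R_n(f,\tilde f)}{n^{-p/2}\vee\inf_{D\ge1}R_n(f,\hat f_D)}.\tag{2.1}$$

Some floor in the denominator is needed, since the oracle has zero risk at the uniform density. It plays the part of condition (3.1) of Birgé and Rozenholc.

The letters $c,C,\varepsilon$ denote positive constants which may change from line to line. Unless otherwise stated, they depend only on $d,p,r,B$. We write $|A|$ for Lebesgue measure and set

$$b_D=\|f-\bar f_D\|_p,\qquad \sigma_D=(D^d/n)^{1/2},\qquad \beta=d/r,\qquad q=p\vee2.$$

### 2.2 The risk of one histogram

The following bounds are of a classical kind. We prove them for completeness.

**Proposition 1** *For $f\in\mathcal F$, $n\ge1$ and $D\ge1$,*

$$\big(\mathbb E\|\hat f_D-\bar f_D\|_p^p\big)^{1/p}\le C\big[(D^d/n)^{1/2}+(D^d/n)^{1-1/q}\big],\tag{2.2}$$

$$n^{-p/2}\vee R_n(f,\hat f_D)\ge c\,[\,b_D+(1\wedge\sigma_D)\,]^p.\tag{2.3}$$

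### 2.3 The best possible ratio

Define

$$\gamma=\frac p2\Big(1+\frac dr\Big)-(d+1),\qquad Q_n=n^{1/(d+1-\beta)},\qquad \kappa_n=Q_n^{\gamma_+},$$

where $\gamma_+=\gamma\vee0$.

**Theorem 1** *Let $n\ge2$.*

*(i) Every estimator $\tilde f$, possibly randomized, satisfies $\sup_{f\in\mathcal F}\rho_n(f,\tilde f)\ge c\,\kappa_n$.*

*(ii) The rule $\hat D$ of Section 3.2, with $\mathcal D=\{D\ge1: D^d\le n\}$, satisfies $\sup_{f\in\mathcal F}\rho_n(f,\hat f_{\hat D})\le C\kappa_n$.*

*Consequently the ratio (2.1) can be bounded uniformly in $n$ and $f\in\mathcal F$ if and only if*

$$p\le\frac{2d+2}{1+d/r}.$$

Here are the main special cases.

| Densities | The ratio can be bounded iff | Order of the best ratio otherwise |
|---|---|---|
| $\Vert f\Vert_\infty\le B$ on $[0,1]$ | $p\le4$ | $n^{p/4-1}$ |
| $\Vert f\Vert_p\le B$ on $[0,1]$, $p>1$ | $p\le3$ | $n^{p(p-3)/(4p-2)}$ |
| $\Vert f\Vert_\infty\le B$ on $[0,1]^d$ | $p\le2d+2$ | $n^{p/(2d+2)-1}$ |

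## 3 From the obstruction to a procedure

### 3.1 Some heuristics and an inequality

Take $d=1$ and $r=\infty$. Add to the uniform density a step of fixed height, either on $[0,1/D]$ or on $[0,1/(D+1)]$, and renormalize. The two densities differ mainly on an interval of length about $D^{-2}$. When $D\approx\sqrt n$, this interval is often empty of observations, so any estimator has risk of order $1/n$ at one of the two densities. The oracle has no bias at either, and its risk is at most of order $(D/n)^{p/2}=n^{-p/4}$. This suggests the ratio $n^{p/4-1}$.

For the converse, the difficulty of comparing two histograms grows as their difference becomes more concentrated. For partitions with about $D$ bins, it cannot be concentrated on a set much smaller than $D^{-2}$. This fact and a union bound over the competitors suffice when $p<4$, but they lose logarithms when $p\ge4$. The next proposition removes this loss by showing that few competitors come near the worst case.

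**Proposition 2** *Let $D\ge1$ and $s\in S_D$. For $D'\ge1$, write $N=D\vee D'$. There are numbers $w(D')$, depending on $s$ and $D$, such that*

$$N/D\le w(D')\le N,\qquad \sum_{D'\ge1}w(D')^{-3}\le32d+2,\tag{3.1}$$

*and such that, for every $D'\ge1$ and $s'\in S_{D'}$,*

$$\|s-s'\|_\infty^p\le2^d(4d)^p\,\frac{N^{d+1}}{w(D')}\,\|s-s'\|_p^p.\tag{3.2}$$

This is an inequality of Nikolskii type. Note that the exponent of $N$ is $d+1$, although the intersection of two bins can have a volume of order $N^{-2d}$.

### 3.2 The selection rule

Let $\mathcal D$ be a nonempty set of positive integers $D$ with $D^d\le n$, and let $m=\lfloor n/2\rfloor$. Denote by $g_D$ the histogram on $\mathcal I_D$ of the first $n-m$ observations, and by $P_m$ the empirical measure of the last $m$. For $D,D'\in\mathcal D$, put

$$u=g_{D'}-g_D,\qquad \varphi=\operatorname{sign}(u)\,\frac{|u|^{p-1}}{\|u\|_p^{p-1}},\qquad T(D,D')=\|u\|_p\wedge\Big(P_m\varphi-\int\varphi\,g_D\Big)_+,\tag{3.3}$$

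with $T(D,D')=0$ if $u=0$. The penalty is

$$\operatorname{pen}(D)=\sigma_D\,(D\wedge Q_n)^{\gamma_+/p}.\tag{3.4}$$

We define $\hat D$ as the smallest minimizer over $\mathcal D$ of

$$\operatorname{crit}(D)=\max_{D'\in\mathcal D}\big[T(D,D')-\operatorname{pen}(D')\big]_++\operatorname{pen}(D).$$

The estimator is the ordinary histogram $\hat f_{\hat D}$ of all $n$ observations.

The rule never uses $B$. When $\gamma\le0$ the penalty is just $\sigma_D$, so the rule does not use $r$ either. The weights of Proposition 2 appear only in the proof.

### 3.3 Performances of the rule

**Theorem 2** *Let $n\ge2$, $f\in\mathcal F$ and $z\ge0$. With probability at least $1-Ce^{-z}$,*

$$\|\hat f_{\hat D}-f\|_p\le C(1+z)^C\min_{D\in\mathcal D}\{b_D+\operatorname{pen}(D)\}.$$

*In particular, $R_n(f,\hat f_{\hat D})\le C\min_{D\in\mathcal D}\{b_D+\operatorname{pen}(D)\}^p$.*

Strictly below the threshold, the leading constant can be brought close to 3.

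**Theorem 3** *Assume that $\gamma<0$ and let $0<\delta\le1/2$. Modify the rule by taking $m=\lceil\delta^{2q}n\rceil$ and $\operatorname{pen}(D)=\delta\sigma_D$. Then, for $n\ge2$ and $f\in\mathcal F$,*

$$R_n(f,\hat f_{\hat D})^{1/p}\le(3+C\delta)\min_{D\in\mathcal D}R_n(f,\hat f_D)^{1/p}+C_\delta\,n^{-1/2},$$

*where only $C_\delta$ depends on $\delta$.*

### 3.4 Failure at fixed densities

The densities of Section 3.1 depend on $n$, so one might still hope for a bounded ratio at each fixed density. This fails too.

**Theorem 4** *Let $(\tilde f_n)$ be any sequence of estimators.*

*(i) Assume that $\gamma>0$ and let $0<a_n=o(\kappa_n)$. The set of $f\in\mathcal F$ such that $\limsup_n\rho_n(f,\tilde f_n)/a_n=\infty$ contains a dense $G_\delta$ subset of $\mathcal F$ for the $\mathbb L_p$-distance.*

*(ii) Let $d=1$, $p>4$ and $f_\theta=\theta^{-1}\mathbb 1_{[0,\theta]}$. For $n\ge2$ and $0<\tau<1$,*

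$$\rho_n(f_\theta,\tilde f_n)\ge c\,\tau^2\,n^{(p-4)/(p+4)}$$

*for all $\theta\in[1/2,1]$ outside a set of measure at most $C\tau$, where $c$ and $C$ depend only on $p$. In particular, $\limsup_n\rho_n(f_\theta,\tilde f_n)=\infty$ for almost every $\theta\in[1/2,1]$.*

## 4 Comparison with previous results

### 4.1 Some background

Oracle results for the choice of a regular histogram have concerned a few particular losses.

- For $\mathbb L_2$, Stone (1985) established the asymptotic optimality of cross-validation for bounded densities. Nonasymptotic bounds are given by Birgé and Massart (1997) and Lerasle (2012), and unbounded densities are studied by Birgé (2014).
- For $\mathbb L_1$, the combinatorial method of Devroye and Lugosi (2001, 2004) gives an asymptotic factor 3, with a remainder that involves a logarithm.
- For the Hellinger loss, see Castellan (1999) and Baraud and Birgé (2009). For the Kullback–Leibler loss, see Saumard and Navarro (2021).

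The closest work for general $p$ is that of Goldenshluger (2009), in the Gaussian white noise model. He selects among arbitrary candidates, with a remainder that depends, for $p>2$, on how concentrated their differences are. He constructs a family for which this dependence is unavoidable, and observes that concrete families may behave better. Goldenshluger and Lepski (2011) show that kernel estimators do, for all finite $p$. Their argument uses the commutativity of convolutions, a property which the projections on regular partitions lack. We know of no earlier result that locates a critical exponent for regular histograms.

The form of our rule comes from this literature. The functions $\varphi$ in (3.3) are Goldenshluger's, and for $p=1$ they reduce to the Scheffé sets used by Devroye and Lugosi. Judging a candidate only by the tests that involve it is an idea found in Birgé (2006) and in Mahalanabis and Štefankovič (2008). The use of the penalty follows Lepski's method, as in Goldenshluger and Lepski (2011) and Baraud and Birgé (2009). The lower bounds use Le Cam's two-point argument. What we add is Proposition 2, the resulting upper bounds, and the matching obstruction.

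### 4.2 Further comments

*Dyadic partitions.* If $\mathcal D$ contains only powers of 2, Theorem 2 holds with $\operatorname{pen}(D)=\sigma_D$, whatever the sign of $\gamma$ (see the end of Section 5.3). The threshold is therefore due to competition between partitions that are not nested.

*Restricting the range.* For $d=1$, the lower bound uses only $O(n^{3/5})$ bins, and $O(\sqrt n)$ bins for bounded densities. The usual restriction $D\le n/\log n$ does not remove it.

*Size of the effect.* For $p=5$ and bounded densities on $[0,1]$, the fifth root of the ratio, which is the quantity tabulated by Birgé and Rozenholc, has worst-case order $n^{1/20}$. Such slow growth is compatible with their simulations for $n\le1000$.

*Limits of the results.* Theorem 1 determines the order of the best ratio, not its constant. The rule depends on $p$, and above the threshold it also depends on $r$. For $d\ge2$ we consider only partitions into cubes.

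## 5 Appendix

We set $\alpha=(1/2-1/p)_+$ and denote by $p'$ the conjugate exponent of $p$. Our assumptions on $p$ and $r$ imply

$$1/r+2\alpha<1.\tag{5.1}$$

Since $p\beta\le d$, the condition $\gamma\ge0$ implies $p\ge d+2$, and hence $\beta<1$ and $\beta\le d/3$. The map $f\mapsto\bar f_D$ is a contraction of every Lebesgue space, and Hölder's inequality gives $\|\bar f_D\|_\infty\le BD^\beta$ on $\mathcal F$.

We use two standard inequalities for the empirical measure $P_m$ of $m$ observations. Bernstein's inequality states that, with probability at least $1-2e^{-x}$,

$$|(P_m-P)\varphi|\le\sqrt{2xP\varphi^2/m}+x\|\varphi\|_\infty/m.\tag{5.2}$$

For Talagrand's inequality in the form of Bousquet (2002), let $Z$ be the supremum of $(P_m-P)\varphi$ over a countable class on which $|\varphi|\le A$ and $P\varphi^2\le V$. With probability at least $1-e^{-x}$,

$$Z\le2\mathbb EZ+\sqrt{2xV/m}+3Ax/m.\tag{5.3}$$

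### 5.1 Proof of Proposition 1 and deviation bounds

Write $M=D^d$ and $Y_I=N_I-nP(I)$, so that $\|\hat f_D-\bar f_D\|_p^p=M^{p-1}n^{-p}\sum_I|Y_I|^p$.

For $p\le2$, (2.2) follows from $\mathbb E\|\hat f_D-\bar f_D\|_2^2\le M/n$. For $p>2$, Rosenthal's inequality gives $\mathbb E|Y_I|^p\le C[(nP(I))^{p/2}+nP(I)]$. Therefore

$$\mathbb E\|\hat f_D-\bar f_D\|_p^p\le C\Big[(M/n)^{p/2}\int\bar f_D^{\,p/2}+(M/n)^{p-1}\Big].$$

The integral is at most $B^{p/2}$, which proves (2.2).

For (2.3), Jensen's inequality and the contraction property show that $R_n(f,\hat f_D)^{1/p}$ is at least $b_D$ and at least $\mathbb E\|\hat f_D-\bar f_D\|_1$. Choose $K$ such that $B^rK^{1-r}\le1/2$, or $K=B$ if $r=\infty$. The cubes on which $\bar f_D\le K$ then have total probability at least $1/2$.

If $M<2K$, then $\sigma_D\le Cn^{-1/2}$ and (2.3) follows. Otherwise each of these cubes has $P(I)\le1/2$, so that $V_I=\mathbb EY_I^2$ lies between $nP(I)/2$ and $Kn/M$. Since $\mathbb EY_I^4\le V_I+3V_I^2$, Hölder's inequality gives $\mathbb E|Y_I|\ge V_I(1+3V_I)^{-1/2}$. Summing over these cubes,

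$$\mathbb E\|\hat f_D-\bar f_D\|_1\ge\tfrac14(1+3Kn/M)^{-1/2}\ge c\,(1\wedge\sigma_D).\qquad\square$$

We also need bounds that are uniform in $D$. Put $t_D=D^{d+1-\beta}/n$.

**Lemma 1** *Let $h_D$ be the histograms built on a fixed subsample of size $m\ge\tau n$, and let $z\ge0$. With probability at least $1-Ce^{-z}$, for all $D$ with $D^d\le n$,*

$$\|h_D-\bar f_D\|_p\le2\,\mathbb E\|h_D-\bar f_D\|_p+C_\tau(1+z)D^{-\varepsilon}\sigma_D\le C_\tau(1+z)\sigma_D,\tag{5.4}$$

$$\|h_D\|_\infty\le C_\tau(1+z)D^\beta(1+\log_+t_D).\tag{5.5}$$

*Proof.* The norm in (5.4) is the supremum of $(P_m-P)\varphi$ over a countable dense subset of $\{\varphi\in S_D:\|\varphi\|_{p'}\le1\}$. On this set $\|\varphi\|_\infty\le M^{1-1/p}$ and $\|\varphi\|_2\le M^\alpha$, so that

$$P\varphi^2=\int\varphi^2\bar f_D\le BM^{1/r+2\alpha}.$$

Apply (5.3) with $x=z+2\log D$. By (5.1) and $M\le n$, its last two terms are at most $C_\tau(1+x)\sigma_D$ times a negative power of $D$. A union bound gives the first inequality of (5.4), and (2.2) gives the second.

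Next apply (5.2) to each function $M\mathbb 1_I$, with $x=z+(d+2)\log D$. A union bound over $I$ and $D$ gives

$$\|h_D\|_\infty\le2BD^\beta+C_\tau(z+y\log D),\qquad\text{where } y=M/n\le1.$$

If $r<\infty$, then $\log D\le CD^\beta$. If $r=\infty$, then $t_D=Dy$ and

$$y\log D=y\log t_D+y\log(1/y)\le\log_+t_D+1.$$

This proves (5.5). $\square$

### 5.2 Proof of Proposition 2

*Definition of the weights.* Call *wall* a hyperplane $W=\{x_i=a/D\}$ with $1\le i\le d$ and $1\le a\le D-1$. Its *jump* is the largest absolute difference between the values of $s$ on two cubes of $\mathcal I_D$ that share a face in $W$. List the walls once and for all by nonincreasing jump.

For $D'\ge1$, let

$$k_W(D')=\min_{j\in\mathbb Z}|aD'-jD|.$$

The distance from $a/D$ to the grid $\mathbb Z/D'$ is $k_W(D')/(DD')$. We say that $W$ is *free* for $D'$ if $k_W(D')\ge1$. Let $W(D')$ be the first free wall in the list, and set $k(D')=k_{W(D')}(D')$. If there is no free wall, set $k(D')=\infty$. Define

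$$w(D')=N\wedge\big(k(D')\lceil D'/D\rceil\big).$$

Since $N/D\le\lceil D'/D\rceil\le2N/D$, the first part of (3.1) holds.

*Counting.* We claim that, for each integer $K\ge1$, any block of $D$ consecutive integers contains at most $2dK^2$ values $D'$ with $k(D')\le K$.

Suppose that $k(D')\le K$ and let $G=\gcd(D,D')$. Since $G$ divides $k(D')$, we have $G\le K$. A wall is not free exactly when $D/G$ divides $a$, so there are $d(G-1)$ such walls. Hence $W(D')$ is among the first $dK$ walls of the list.

Now fix one of these walls and let $e=\gcd(a,D)$. As $D'$ runs through the block, the residue of $aD'$ modulo $D$ runs $e$ times through the multiples of $e$. Thus $1\le k_W(D')\le K$ for at most $2e\lfloor K/e\rfloor\le2K$ values of $D'$. This proves the claim.

Grouping the values of $k(D')$ between successive powers of 2, we see that the sum of $k(D')^{-3}$ over a block is at most $\sum_{j\ge0}2d\,4^{j+1}8^{-j}=16d$. We use the blocks on which $\lceil D'/D\rceil$ is constant and obtain

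$$\sum_{D'}w(D')^{-3}\le16d\sum_{j\ge1}j^{-3}+\sum_{D'}(D\vee D')^{-3}\le32d+2.$$

*Geometry.* Let $u=s-s'$ and assume that $U=\|u\|_\infty>0$. To get (3.2), it suffices to prove that

$$\big|\{|u|\ge U/(4d)\}\big|\ge2^{-d}\,w(D')\,N^{-d-1}.\tag{5.6}$$

The two grids together cut $[0,1]$ into intervals, and $u$ is constant on each product of such intervals, which we call a *cell*. Call an interval $J$ *short* if $|J|<1/(2N)$.

Two points of the same grid are at least $1/N$ apart. A short interval $J$ therefore has one endpoint $a/D$ outside $\mathbb Z/D'$, and its other endpoint in $\mathbb Z/D'$. Let $J^*$ be the adjacent interval on the other side of $a/D$. It lies in the same interval of the $D'$-grid as $J$. Its length is $\min(1/D,\,1/D'-|J|)$, so it is not short.

Let $\eta$ be the jump of $W(D')$, with $\eta=0$ if no wall is free. Start from a cell on which $|u|=U$, and replace its short sides $J$ by $J^*$, one at a time. Each replacement crosses a free wall, so it leaves $s'$ unchanged and changes $s$ by at most $\eta$. We reach a cell of volume at least $(2N)^{-d}$ on which $|u|\ge U-d\eta$. If $\eta\le U/(2d)$, this proves (5.6), because $w(D')\le N$.

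Assume now that $\eta>U/(2d)$. Take two cubes of $\mathcal I_D$ which realize the jump of $W(D')$, and set

$$\ell=\min\{k(D')/(DD'),\ 1/D\}.$$

Consider two points $x,x'$ of these cubes which are symmetric about their common face and at distance less than $\ell$ from it. Apart from a null set, they lie in the same cube of $\mathcal I_{D'}$. Thus $|u(x)-u(x')|=\eta$, and $|u|\ge\eta/2>U/(4d)$ at one of the two points. The left side of (5.6) is therefore at least

$$\ell D^{1-d}=\min\Big\{\frac{k(D')}{D^dD'},\ \frac1{D^d}\Big\}\ge\frac{w(D')}{2N^{d+1}},$$

where we used $k(D')\ge w(D')D/(2N)$ and $w(D')\le N$. $\square$

### 5.3 Proofs of Theorem 2 and Theorem 1(ii)

Fix $D\in\mathcal D$. Both subsamples have size at least $n/3$.

*Step 1: deterministic inequalities.* In (3.3) we have $\|\varphi\|_{p'}\le1$ and $\int\varphi u=\|u\|_p$. Exchanging $D$ and $D'$ changes the sign of $\varphi$, so the two statistics add up to $\|u\|_p$ before truncation. Truncation to $[0,\|u\|_p]$ preserves this sum:

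$$T(D,D')+T(D',D)=\|g_D-g_{D'}\|_p.$$

By definition, $T(D,D')\le\operatorname{crit}(D)-\operatorname{pen}(D)+\operatorname{pen}(D')$. Adding this to the symmetric inequality, with $D'=\hat D$, gives the first of the bounds

$$\|g_{\hat D}-g_D\|_p\le2\operatorname{crit}(D),\qquad\operatorname{pen}(\hat D)\le\operatorname{crit}(D).\tag{5.7}$$

The second holds because $\operatorname{pen}(\hat D)\le\operatorname{crit}(\hat D)$. Moreover, Hölder's inequality gives

$$T(D,D')\le\|f-g_D\|_p+Y(D'),\qquad\text{where } Y(D')=\|u\|_p\wedge|(P_m-P)\varphi|.\tag{5.8}$$

*Step 2: the error in one comparison.* Condition on the first subsample, and let $w=w(D')$ be the weights that Proposition 2 attaches to $s=g_D$. For $u\ne0$, put

$$N=D\vee D',\qquad v=w\vee t_N,\qquad\Lambda=\|u\|_\infty^p/\|u\|_p^p.$$

Then $1\le v\le N$ and $1\le\Lambda\le CN^{d+1}/w$.

We have $\|\varphi\|_\infty=\Lambda^{1-1/p}$ and $\|\varphi\|_2\le\Lambda^\alpha$. The latter follows from $\|\varphi\|_2\le\|\varphi\|_{p'}$ if $p\le2$, and from $\int|u|^{2p-2}\le\|u\|_\infty^{p-2}\|u\|_p^p$ if $p>2$. Hence

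$$P\varphi^2=\int\varphi^2\bar f_D+\int\varphi^2(f-\bar f_D)\le BN^\beta\Lambda^{2\alpha}+\Lambda^{1-1/p}b_D.$$

Apply (5.2) with $x=1+z+3\log w$, and use

$$\big(2x\Lambda^{1-1/p}b_D/m\big)^{1/2}\le\delta b_D+x\Lambda^{1-1/p}/(2\delta m)\tag{5.9}$$

with $\delta=1$. By (3.1), with conditional probability at least $1-Ce^{-z}$, for all $D'\in\mathcal D$,

$$|(P_m-P)\varphi|\le b_D+Cx\big[(N^\beta/n)^{1/2}\Lambda^\alpha+\Lambda^{1-1/p}/n\big].\tag{5.10}$$

From now on we work on the event where (5.10) holds and where Lemma 1 holds for both the first subsample and the whole sample. Its probability is at least $1-Ce^{-z}$.

If $\Lambda\le nN^\beta$, the second term in the bracket of (5.10) is at most the first. If $\Lambda>nN^\beta$, we use (5.5) instead:

$$\|u\|_p=\|u\|_\infty\Lambda^{-1/p}\le C(1+z)(1+\log_+t_N)(N^\beta/n)^{1/2}(nN^\beta)^\alpha.$$

Since $nN^\beta=N^{d+1}/t_N$, we have $\Lambda\wedge nN^\beta\le CN^{d+1}/v$. In both cases, therefore,

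$$Y(D')\le b_D+C(1+z)(1+\log v)\,v^{-\alpha}\,\psi_N,\qquad\text{where }\psi_N=n^{-1/2}N^{\beta/2+(d+1)\alpha}.\tag{5.11}$$

*Step 3: comparison with the penalty.* The ratio $\psi_N/\sigma_N$ equals $N^{\gamma/p}$ if $p\ge2$, and $N^{(\beta-d)/2}$ if $p<2$.

If $\gamma<0$, this is a negative power of $N$. Since $v\le N$, we get

$$Y(D')\le b_D+C(1+z)N^{-\varepsilon}\sigma_N.\tag{5.12}$$

If $\gamma\ge0$, then $p\ge3$, and (3.4) gives

$$\psi_N=\operatorname{pen}(N)(1\vee t_N)^a\le\operatorname{pen}(N)\,v^a,\qquad\text{where } a=\frac{\gamma}{p(d+1-\beta)}.$$

Because $\beta\le d/3$,

$$\alpha-a=\frac{d/2-\beta(1-1/p)}{d+1-\beta}>0.$$

Hence $(1+\log v)v^{a-\alpha}\le Cv^{-\varepsilon}$, and we recall that $v\ge w\ge N/D$.

Whatever the sign of $\gamma$, we have thus shown that

$$Y(D')\le b_D+C(1+z)(D/N)^\varepsilon\operatorname{pen}(N).\tag{5.13}$$

*Step 4: conclusion.* If $D'\le D$, the last term of (5.13) is $C(1+z)\operatorname{pen}(D)$. If $D'>D$, it is at most $\operatorname{pen}(D')$ unless $D'/D\le[C(1+z)]^{1/\varepsilon}$. In that remaining case,

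$$\operatorname{pen}(D')\le(D'/D)^{d/2+\gamma_+/p}\operatorname{pen}(D)\le C(1+z)^C\operatorname{pen}(D).$$

Together with (5.8), (5.4) and $\sigma_D\le\operatorname{pen}(D)$, this yields

$$\operatorname{crit}(D)\le C(1+z)^C\{b_D+\operatorname{pen}(D)\}.$$

By (5.7),

$$\|\hat f_{\hat D}-f\|_p\le\|\hat f_{\hat D}-g_{\hat D}\|_p+2\operatorname{crit}(D)+\|g_D-f\|_p.\tag{5.14}$$

By (5.4) and (5.7), the first term on the right is at most $C(1+z)\sigma_{\hat D}\le C(1+z)\operatorname{crit}(D)$. Taking for $D$ a minimizer of $b_D+\operatorname{pen}(D)$ gives the deviation bound of Theorem 2. Integration in $z$ gives the risk bound. $\square$

For Theorem 1(ii), note that $\operatorname{pen}(D)^p\le\kappa_n\sigma_D^p$. By Theorem 2 and (2.3),

$$R_n(f,\hat f_{\hat D})\le C\kappa_n\big[n^{-p/2}\vee R_n(f,\hat f_D)\big]$$

whenever $D^d\le n$. If $D^d>n$, the bracket is at least $c$ by (2.3), while Theorem 2 with $D=1$ bounds the left side by $C$. The inequality thus holds for every $D\ge1$. $\square$

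*The dyadic case.* If $\mathcal D$ contains only powers of 2, then $u\in S_N$ and $\Lambda\le N^d$. Step 2 then applies with $w=v=N$, and $v^{-\alpha}\psi_N=n^{-1/2}N^{\beta/2+d\alpha}$. By (5.1), this gives (5.12) for any $\gamma$. The rest of the proof goes through with $\operatorname{pen}(D)=\sigma_D$.

### 5.4 Proof of Theorem 3

If $n<\delta^{-2q}$, the result follows from $\|\hat f_{\hat D}-f\|_p\le n+B$. We may therefore assume that $\delta^{2q}\le m/n\le2\delta^{2q}$.

Fix $D\in\mathcal D$, and let $\xi$ stand for any quantity of the form $C_\delta(1+z)^Cn^{-1/2}$. All the bounds below hold together with probability at least $1-Ce^{-z}$. For every $N\ge1$,

$$C_\delta(1+z)N^{-\varepsilon}\sigma_N\le\delta^2\sigma_N+\xi,\tag{5.15}$$

as one sees by distinguishing whether or not $N^\varepsilon\ge C_\delta(1+z)\delta^{-2}$.

Let $h_{D'}$ be the histograms of the last $m$ observations, so that $\hat f_{D'}-g_{D'}=(m/n)(h_{D'}-g_{D'})$. By (2.2),

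$$\frac mn\Big(\mathbb E\|h_{D'}-\bar f_{D'}\|_p+\mathbb E\|g_{D'}-\bar f_{D'}\|_p\Big)\le C(m/n)^{1/q}\sigma_{D'}\le C\delta^2\sigma_{D'}.$$

The first inequality of (5.4), applied to both subsamples, and (5.15) then give

$$\|\hat f_{D'}-g_{D'}\|_p\le C\delta^2\sigma_{D'}+\xi\qquad\text{for all }D'\in\mathcal D.\tag{5.16}$$

Step 1 above is unchanged. In Steps 2 and 3 we use (5.9) with the present $\delta$, so that (5.12) becomes

$$Y(D')\le\delta b_D+C_\delta(1+z)N^{-\varepsilon}\sigma_N.$$

By (5.15) and $\sigma_N\le\sigma_D+\sigma_{D'}$, it follows that

$$\operatorname{crit}(D)\le\|f-g_D\|_p+\delta b_D+2\delta\sigma_D+\xi.$$

We insert this in (5.14), and use (5.16) at $D$ and at $\hat D$, together with $\delta\sigma_{\hat D}\le\operatorname{crit}(D)$. This gives

$$\|\hat f_{\hat D}-f\|_p\le(3+C\delta)\|\hat f_D-f\|_p+C\delta(b_D+\sigma_D)+\xi.$$

Integrating in $z$, the positive part of the left side minus the first two terms on the right has $p$-th moment at most $C_\delta n^{-p/2}$. We conclude by Minkowski's inequality and (2.3). $\square$

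### 5.5 Proof of Theorem 1(i)

Let $f_0,f_1$ be densities with distributions $P_0,P_1$. Any function is at distance at least $\|f_0-f_1\|_p/2$ from one of them, so that

$$R_n(f_0,\tilde f)+R_n(f_1,\tilde f)\ge2^{-p}\|f_0-f_1\|_p^p\int dP_0^n\wedge dP_1^n.\tag{5.17}$$

The integral is at least $1-n\|f_0-f_1\|_1/2$. It is also at least $\frac12\big(\int\sqrt{f_0f_1}\big)^{2n}$.

If $\gamma\le0$, take the two densities $1\pm an^{-1/2}\operatorname{sign}(x_1-1/2)$, with $a=(B-1)\wedge\frac12$. They belong to $\mathcal F\cap S_2$, so by (2.2) the denominator of (2.1) is at most $Cn^{-p/2}$. The integral in (5.17) is at least $(1-a^2/n)^n/2\ge3/8$, so one of the two risks is at least $cn^{-p/2}$.

If $\gamma>0$, we apply the next lemma with $G=1$, $g=1$ and $\eta_0=(B-1)\wedge\frac1{2d}$.

**Lemma 2** *Assume that $\gamma>0$. Let $g\in S_G$ be a density, and let $0<\eta_0\le1/(2d)$ satisfy $\|g\|_r+\eta_0\le B$. For every $n\ge2$ there are $f_0,f_1\in\mathcal F$ with $\|f_j-g\|_p\le(B+1)\eta_0$ such that every estimator satisfies*

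$$\max_{j=0,1}\rho_n(f_j,\tilde f)\ge c\,\kappa_n.$$

*Here the constants may also depend on $G$ and $\eta_0$.*

*Proof.* Set $Q=\lceil Q_n\rceil\ge2$, $D_j=G(Q+j)$ and $\eta=\eta_0D_0^\beta$. Define

$$f_j=(1-\eta D_j^{-d})\,g+\eta\,\mathbb 1_{[0,1/D_j]^d},\qquad j=0,1.$$

Both $\eta D_j^{-d}$ and the $\mathbb L_r$-norm of the second term are at most $\eta_0$. Hence $f_j$ is a density in $\mathcal F\cap S_{D_j}$, and $\|f_j-g\|_p\le(B+1)\eta_0$.

The set $A=[0,1/D_0]^d\setminus[0,1/D_1]^d$ has a volume $\lambda$ which satisfies

$$\frac{D_0^{-d}}{Q+1}\le\lambda\le\frac{d\,D_0^{-d}}{Q+1}.$$

We have $f_0-f_1=\eta(\mathbb 1_A-\lambda g)$. It follows that

$$\tfrac12\|f_0-f_1\|_1\le\eta\lambda\le d\,\eta_0\,Q^{\beta-d-1}\le\frac1{2n}.$$

Since $g\le G^d$ and $\lambda\le D_0^{-d}$, we also have $\lambda g\le Q^{-d}\le1/2$, so that $f_0-f_1\ge\eta/2$ on $A$. By (5.17), one of the two risks is at least

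$$c\,\eta^p\lambda\ge c\,Q_n^{p\beta-d-1}.$$

On the other hand, $\hat f_{D_j}$ is unbiased at $f_j$, and $D_j^d/n\le CQ_n^{\beta-1}\le C$ because $\beta<1$. By (2.2), the denominator of (2.1) is at most $CQ_n^{(\beta-1)p/2}$ at both densities. The quotient of the two bounds is $cQ_n^\gamma=c\kappa_n$. $\square$

### 5.6 Proof of Theorem 4

*Part (i).* By Fatou's lemma, $\mathcal F$ is closed in $\mathbb L_p$ and hence complete. Applied along almost everywhere convergent subsequences, the same lemma shows that $f\mapsto R_n(f,\tilde f_n)$ is lower semicontinuous. Each map $f\mapsto R_n(f,\hat f_D)$ is continuous, being a finite sum over the possible bin counts. The denominator of (2.1) is therefore upper semicontinuous, and the sets

$$E_K=\{f\in\mathcal F:\ \rho_n(f,\tilde f_n)\le Ka_n\text{ for all }n\ge K\},\qquad K=2,3,\dots$$

are closed.

For $f\in\mathcal F$, $G\ge1$ and $0<\tau<1$, the density $g=(1-\tau)\bar f_G+\tau$ lies in $S_G$ and satisfies $\|g\|_r<B$. Such densities are dense in $\mathcal F$. Apply Lemma 2 to one of them, first fixing $\eta_0$ small and then taking $n$ large. Since $a_n=o(\kappa_n)$, every neighbourhood of $g$ contains a point outside $E_K$. Each $E_K$ thus has empty interior, and Baire's theorem gives the result.

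*Part (ii).* Divide $[1/2,1]$ into $2n$ intervals of length $1/(4n)$. If $\theta$ and $\theta+h$ lie in the same interval, with $h>0$, then

$$\tfrac12\|f_\theta-f_{\theta+h}\|_1\le2h\le\frac1{2n},\qquad\|f_\theta-f_{\theta+h}\|_p^p\ge h.$$

By (5.17), the two risks add up to at least $2^{-p-1}h$. Within each interval, the set where $R_n(f_\theta,\tilde f_n)<\tau/n$ therefore has diameter at most $2^{p+2}\tau/n$. Its total measure is at most $2^{p+3}\tau$.

Now let $Q=\lceil n^{p/(p+4)}\rceil\le n$. By Dirichlet's approximation theorem, for each $\theta$ there are integers $1\le D\le Q$ and $0\le a\le D$ with $|D\theta-a|\le1/Q$. For a given $D$, the values of $\theta\in[0,1]$ which admit such an $a$ form a set of measure at most $2/Q$. Outside a set of measure $2\tau$ we thus have $D>\tau Q$, and hence $|\theta-a/D|\le1/(\tau Q^2)$.

The function $\theta^{-1}\mathbb 1_{[0,a/D]}$ belongs to $S_D$, and $b_D$ is at most twice the distance from $f_\theta$ to $S_D$. Therefore $b_D^p\le4^p/(\tau Q^2)$. Applying (2.2) with $r=\infty$ and $B=2$, we obtain

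$$n^{-p/2}\vee R_n(f_\theta,\hat f_D)\le C\Big[\frac1{\tau Q^2}+\Big(\frac Qn\Big)^{p/2}\Big]\le\frac C\tau\,n^{-2p/(p+4)}.$$

Dividing $\tau/n$ by this bound gives the stated inequality. It shows that $\rho_n(f_\theta,\tilde f_n)$ tends to infinity in measure, and hence almost everywhere along a subsequence. $\square$

## References

BARAUD, Y. and BIRGÉ, L. (2009). Estimating the intensity of a random measure by histogram type estimators. *Probab. Theory Relat. Fields* **143**, 239–284.

BIRGÉ, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325.

BIRGÉ, L. (2014). Model selection for density estimation with $\mathbb L_2$-loss. *Probab. Theory Relat. Fields* **158**, 533–574.

BIRGÉ, L. and MASSART, P. (1997). From model selection to adaptive estimation. In *Festschrift for Lucien Le Cam*, 55–87. Springer, New York.

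BIRGÉ, L. and ROZENHOLC, Y. (2002). How many bins should be put in a regular histogram. Prépublication 721, Universités Paris VI et VII. Published in *ESAIM Probab. Stat.* **10** (2006), 24–45.

BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495–500.

CASTELLAN, G. (1999). Modified Akaike's criterion for histogram density estimation. Technical report, Université Paris-Sud, Orsay.

DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

DEVROYE, L. and LUGOSI, G. (2004). Bin width selection in multivariate histograms by the combinatorial method. *Test* **13**, 129–145.

GOLDENSHLUGER, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.* **37**, 542–568.

GOLDENSHLUGER, A. and LEPSKI, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**, 1608–1632.

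LERASLE, M. (2012). Optimal model selection in density estimation. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 884–908.

MAHALANABIS, S. and ŠTEFANKOVIČ, D. (2008). Density estimation in linear time. In *Proceedings of the 21st Conference on Learning Theory.* arXiv:0712.2869.

SAUMARD, A. and NAVARRO, F. (2021). Finite sample improvement of Akaike's information criterion. *IEEE Trans. Inform. Theory* **67**. arXiv:1803.02078.

STONE, C.J. (1985). An asymptotically optimal histogram selection rule. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 513–520. Wadsworth, Monterey.
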